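# Scenario-Independent Round Bounds for Gomory Cut Decomposition of Bounded Two-Stage Stochastic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage stochastic programs with integer data and bounded mixed-integer variables in both stages. We give an L-shaped scheme whose subproblems contain small bundles of scenarios. Each round adds all Gomory mixed-integer cuts and Benders cuts of the current relaxations. Let $\ell$ be the size of the first stage together with one scenario, and let $R$ bound the range of the recourse costs. We prove that $(1+R/\varepsilon)\,\mathrm{poly}(\ell,\log(1/\varepsilon))$ rounds, on bundles of polynomial size, bring the master bound within $\varepsilon$ of the optimum, whatever the number of scenarios. If the first stage has $n_1$ variables, all in $\{0,\dots,U\}$, then bundles of $\lfloor n_1\log_2(U+1)\rfloor+1$ scenarios suffice, and $\mathrm{poly}(\ell)$ rounds produce the exact convex hull of the feasible first-stage decisions. Two examples show that the factor $R/\varepsilon$ is necessary even with all split cuts of the deterministic equivalent, and that for $n_1=1$ the bundle size is optimal up to a factor $O(\log\log U)$. The bounds count rounds, not individual cuts or running time.

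**Keywords:** Two-stage stochastic integer programs, Gomory cuts, L-shaped method, split rank, scenario bundles, rate of convergence

## 1 Introduction

Gade, Küçükyavuz and Sen [11] showed that Gomory cuts can drive an L-shaped method without solving the scenario problems as integer programs. Their cuts are affine in the first-stage decision, and their algorithm is finite when the first stage is binary and the recourse is pure integer. In their experiments the number of iterations hardly changed as scenarios were added. Their analysis rests on the fact that every binary decision is a vertex of the unit cube. General first-stage decisions lack this property, and this paper determines how fast cutting planes converge without it.

Let $\Omega$ be a set of $N$ scenarios with probabilities $p_\omega$. The deterministic equivalent formulation (DEF) is

$$v^*=\min\ c^\top x+\sum_{\omega\in\Omega}p_\omega\, g(\omega)^\top y(\omega) \tag{1}$$
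$$Ax\ge b \tag{2}$$
$$T(\omega)x+W(\omega)y(\omega)\ge r(\omega),\qquad \omega\in\Omega, \tag{3}$$

where $x\in\mathbb R^{n_1}$, $y(\omega)\in\mathbb R^{n_2}$, and any prescribed coordinates of $x$ and $y$ must be integer. We assume the following throughout.

(A1) $\Omega$ is finite and the probabilities are rational.

(A2) The entries of $c,A,b,g(\omega),T(\omega),W(\omega),r(\omega)$ are integers of absolute value at most $2^L$.

(A3) The rows of (2) and (3) include the bounds $0\le x_j\le U$ and $0\le y_j(\omega)\le U$, for an integer $U$ with $1\le U\le 2^L$.

All second-stage data may be random, and relatively complete recourse is not required. Let $m$ bound the number of rows in (2) plus the number of rows of one scenario, so that $m\ge n_1+n_2$. Put

$$\ell=m+L,\qquad \ell_\varepsilon=\ell+\max\{0,\log_2(1/\varepsilon)\},\qquad R=U\max_\omega\|g(\omega)\|_1 .$$

The number of scenarios can be exponential in $\ell$. We consider three questions.

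1. Can the number of rounds of cuts be bounded by a polynomial in the size of a single scenario?
2. How many scenarios must a subproblem contain for this to be possible?
3. Does a general integer first stage behave worse than a binary one?

Theorem 1 answers the first question: $(1+R/\varepsilon)\,\mathrm{poly}(\ell_\varepsilon)$ rounds give accuracy $\varepsilon$. When $R=0$, which covers feasibility and worst-case objectives, convergence is geometric.

For a pure integer first stage, a subproblem needs only about as many scenarios as there are bits in $x$. Example 2 shows that for $n_1=1$, slightly smaller bundles can require exponentially many rounds.

Example 1 answers the third question. With one general integer first-stage variable, order $R/\varepsilon$ rounds can be necessary, although a binary first stage with integer recourse needs no such factor.

Section 2 reviews related work. Section 3 describes the scheme, and Section 4 proves the upper bounds. Section 5 gives the two examples, and Section 6 concludes.

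## 2 Literature

Carøe and Tind [6] introduced Gomory cuts into the L-shaped method through nonlinear dual functions. Sen and Higle [22] obtained affine cuts for a binary first stage from disjunctions, and [11] obtained them from the simplex tableau. Finite algorithms for general integer first stages are due to Zhang and Küçükyavuz [23] and Qi and Sen [19].

Van der Laan and Romeijnders [15] allow mixed-integer variables in both stages and prove convergence with scaled cuts. These cuts use the master's current cost approximation inside the subproblems, and we follow this idea by making the master variable $\eta$ a parameter. One can also replace $x$ by its binary expansion [24]. Our scheme keeps the original variables.

Groups of scenarios are a familiar source of bounds [20]. Under relatively complete recourse, sampling arguments give accuracy $\varepsilon$ from groups whose size grows like $(R/\varepsilon)^2$ [14]. For an integer first stage our bundle size does not depend on $\varepsilon$. Fixed-parameter algorithms [9, 16] solve two-stage programs in time that is at least exponential in the block parameters.

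Iterated split closures converge to the mixed-integer hull of a polytope [18], but not always finitely [7]. The closest quantitative results are those of Bhardwaj and Narayanan [4, 5]. They prove in [4] that the split rank of a pure integer polyhedron is at most of the order of the ninth power of its total encoding length. For the DEF this is a polynomial in $N$ and $\ell$, and the disjunctions may involve all scenarios. Theorem 1 removes $N$, permits continuous variables, and uses only small subproblems. We know of no earlier bound with these properties.

Several tools are borrowed:

- Proposition 1 adapts the argument of [4], which combines a logarithmic barrier with a lattice transference theorem. We use a basis of maximum volume, as in [1], to remove the dependence on the number of facets.
- The subset-sum count in Lemma 4 is of the kind used in [10].
- Conditioning until a potential stops increasing is reminiscent of correlation rounding [3].
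- Example 1 uses half-integral points as in [8], and Example 2 uses congruences as in [13].

## 3 Parametric Gomory Cuts on Bundles of Scenarios

Let $Y$ be a polytope whose integer variables form the vector $u$. A *split* is a disjunction $\pi^\top u\le\pi_0$ or $\pi^\top u\ge\pi_0+1$ with $(\pi,\pi_0)$ integral. The split closure $\mathrm{SC}(Y)$ is the intersection, over all splits, of the convex hull of the points of $Y$ that satisfy the split. It equals the closure under Gomory mixed-integer cuts from all aggregations of the rows [17]. It is a rational polytope whenever $Y$ is [7].

Fix $K\ge1$. A *bundle* is a set $B\subseteq\Omega$ with $|B|\le K$. For each bundle we maintain a relaxation $Y_B^k$ in the variables $z=(x,\eta,y_B)$, where $y_B=(y(\omega))_{\omega\in B}$. The continuous variable $\eta$ estimates the expected recourse cost over all of $\Omega$. The empty bundle is the master problem.

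---

**Algorithm 1** Decomposition with Gomory cuts on bundles

**Initialization.** Let $Y_B^0$ be defined by (2), by (3) for $\omega\in B$, and by $-R\le\eta\le R$.

**Round $k+1$.** For every bundle $B$, let $Y_B^{k+1}$ consist of the points $z=(x,\eta,y_B)$ that satisfy the following conditions.

(G) *Gomory cuts.* $z\in \mathrm{SC}(Y_B^k)$.

(S) *Shared cuts.* For every $B'\subset B$, the restriction $(x,\eta,y_{B'})$ lies in $Y_{B'}^k$.

(B) *Benders cuts, if $|B|<K$.* There are vectors $y(\omega)$, $\omega\notin B$, such that $(z,y(\omega))\in Y^k_{B\cup\{\omega\}}$ for each $\omega\notin B$, and $\sum_{\omega\in\Omega}p_\omega g(\omega)^\top y(\omega)\le\eta$.

**Bound.** $LB^k=\min\{c^\top x+\eta:(x,\eta)\in Y_\emptyset^k\}$.

---

The sets $Y_B^k$ are rational polytopes that decrease with $k$. Condition (B) is described by the usual feasibility and optimality cuts, obtained from one linear program per scenario. Each cut in (G) is an inequality in $y_B$ whose right-hand side is affine in $(x,\eta)$. For $K=1$ these families contain the parametric Gomory cuts and the optimality cuts of [11].

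For comparison, let $D^0$ be the LP relaxation of the DEF. Obtain $D^{k+1}$ from $D^k$ by applying all splits whose disjunction involves only $x$ and at most $K$ scenarios.

**Lemma 1.** *The map $(x,y)\mapsto(x,\sum_\omega p_\omega g(\omega)^\top y(\omega),y_B)$ sends $D^k$ into $Y_B^k$. Hence $LB^k$ is at most the minimum of (1) over $D^k$, which is at most $v^*$.*

*Proof.* The case $k=0$ is clear. Assume the claim for $k$ and take a point of $D^{k+1}$. A split for $Y_B^k$ is one of the splits applied to $D^k$, and the map is linear, so the image satisfies (G). The point also lies in $D^k$. Its images for the smaller and the larger bundles give (S) and (B). □

## 4 Rate of Convergence

We show that a point surviving many rounds is the mean of a random process that usually ends at a point of nearly optimal cost. Three preliminary results come first.

Let $\phi(t)=t-\log(1+t)$ for $t>-1$. Since $\phi(t)\ge\frac14\min\{t^2,|t|\}$, every vector $t$ with entries greater than $-1$ satisfies

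$$\sum_i\phi(t_i)\ \ge\ \tfrac14\min\{\|t\|_2^2,\|t\|_2\}. \tag{4}$$

Indeed, this is immediate if all $|t_i|\le1$. Otherwise, let $a$ be the squared norm of the entries with $|t_i|\le1$, and let $a'\ge1$ be the norm of the rest. Then $a+a'\ge\sqrt{a+a'^2}$, which gives (4).

We use the following theorem of Håstad [12]. *If $\Lambda$ is a full-rank lattice in a $p$-dimensional Euclidean space and $w\notin\Lambda$, then some nonzero dual lattice vector $\xi$ satisfies $\operatorname{dist}(\xi^\top w,\mathbb Z)\ge\|\xi\|_2\operatorname{dist}(w,\Lambda)/(6p^2+1)$.*

For a point $z$, let $\hat z$ be obtained by rounding its integer variables to nearest integers, with a fixed rule for ties. Put $e(z)=\|z-\hat z\|_\infty$.

**Proposition 1.** *Let $Y$ be a polytope with $p$ integer variables, all confined to $[0,U]$, and any number of continuous variables. Let $0<\beta<1$. For some $\tau=O((p+1)^7\log(2U/\beta))$, every $z\in\mathrm{SC}^\tau(Y)$ is the mean of a finitely supported random point $z'\in Y$ with $\mathbb E\,e(z')\le\beta$.*

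*Proof.* We may assume $p\ge1$. If no such $z'$ exists, separating $(z,\beta)$ from the convex hull of the epigraph of $e$ over $Y$ gives an affine function $h$ with $h\le e$ on $Y$ and $h(z)>\beta$. Let $Z\subset\mathbb R^d$, $d=p+1$, be the image of $Y$ under $z\mapsto(u,h)$. The image of $\mathrm{SC}^\tau(Y)$ lies in $\mathrm{SC}^\tau(Z)$. It therefore suffices to prove $h\le\beta$ on $\mathrm{SC}^\tau(Z)$.

Describe $Z+[-\beta/4,\beta/4]^d$ by inequalities $s_i\ge0$ with $\|\nabla s_i\|_1=1$, and include the functions $u_j+1$ and $1-h$ in this list. Then $s_i\ge\beta/4$ on $Z$. Put $s_0=h-\beta/2$. A point with integral $u$ and all $s_i\ge0$, $i\neq0$, lies within $\beta/4$ of a point of $Z$ at which $h\le e\le\beta/4$. Hence it has $s_0\le0$.

Let $\theta=1/(2d)$, and define on $Z$

$$G=\min_I\Big(\frac{\prod_{i\in I}s_i}{|\det(\nabla s_i)_{i\in I}|}\Big)^{\theta},$$

where $I$ ranges over the sets of $d$ nonzero indices with linearly independent gradients. The determinants are at most one, so $G\ge\sqrt\beta/2$. The added functions show that $G\le\sqrt{U+1}$ wherever $h\ge0$.

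Let $\kappa=c_0d^{-7}$ for a small absolute constant $c_0>0$. We claim that, for convex $Z'\subseteq Z$ and $\gamma>0$,

$$s_0\le\gamma G\text{ on }Z'\quad\Longrightarrow\quad s_0\le\gamma G/(1+\kappa)\text{ on }\mathrm{SC}(Z'). \tag{5}$$

Starting from $\gamma=2/\sqrt\beta$ and applying (5) $\tau$ times gives $s_0\le\beta/2$, as required.

To prove (5), take $w\in Z'$ with $s_0(w)>\gamma G(w)/(1+\kappa)$, and let $I$ attain $G(w)$. For $w'\in\mathbb R^d$, let $t$ be the vector with entries $t_i=s_i(w')/s_i(w)-1$, $i\in I\cup\{0\}$.

The set $I$ maximizes $|\det(\nabla s_i/s_i(w))_{i\in I}|$. By Cramer's rule, each $\nabla s_j/s_j(w)$ with $j\ne0$ is a combination of these $d$ vectors with coefficients in $[-1,1]$. So $\|t\|_2\le1/d$ implies $s_j(w')\ge0$ for all $j\neq0$, and also $s_0(w')>0$. Consequently $\|t\|_2>1/d$ whenever $w'$ has integral $u$.

Write $t=M(w'-w)$, where $M$ is injective. Project the range of $M$ orthogonally along the image of the $h$-axis. The image of $\mathbb Z^p\times\mathbb R$ becomes a lattice of rank $p$, at distance at least $1/d$ from the image of $w$. Håstad's theorem gives $\xi\ne0$ with $M^\top\xi=(\pi,0)$, $\pi\in\mathbb Z^p$, and $\operatorname{dist}(\pi^\top u(w),\mathbb Z)\ge\|\xi\|_2/(7d^3)$. By the Cauchy–Schwarz inequality, every $w'$ satisfying the split $(\pi,\lfloor\pi^\top u(w)\rfloor)$ has

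$$\|t\|_2\ge1/(7d^3). \tag{6}$$

Now let $w'\in Z'$, put $a=\theta\sum_{i\in I}t_i>-1/2$, and suppose that $a\le t_0$. The hypothesis of (5) and the inequality of arithmetic and geometric means give

$$1+a\le1+t_0\le(1+\kappa)\prod_{i\in I}(1+t_i)^\theta\le(1+\kappa)\sqrt{1+2a}.$$

Thus $a^2\le3\kappa(1+2a)$, so $|a|$ and $|t_0|$ are $O(\sqrt\kappa)$. Taking logarithms gives $\theta\sum_{i\in I}\phi(t_i)\le\kappa+\phi(a)=O(\kappa)$. By (4), $\|t\|_2^2=O(d\kappa)$, which contradicts (6) when $c_0$ is small.

Hence the affine function $a-t_0$ is positive at all points of $Z'$ that satisfy the split. It vanishes at $w$, so $w\notin\mathrm{SC}(Z')$. □

Let $v_\delta$ be the optimal value of the *relaxed problem*, in which every right-hand side of (2) and (3) is decreased by $\delta$ and integrality is retained.

**Lemma 2.** *There is an absolute constant $C$ such that, for $\delta=\min\{\varepsilon,1\}2^{-C\ell^3}$, the relaxed problem is feasible only if the DEF is feasible, and then $v_\delta\ge v^*-\varepsilon/2$.*

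*Proof.* Consider a system $Mw\ge q$ with $n$ columns, any number of rows, and integer matrix entries of absolute value at most $\Delta$, where $\Delta\ge1$. Suppose that $w^0$ violates each row by at most $\delta'$, and put $\Gamma=(n+1)(n\Delta)^n$. Two facts hold.

(i) If $q$ is integral and $\Gamma\delta'<1$, the system is feasible. Otherwise an extreme Farkas multiplier can be scaled to an integer vector $\mu\ge0$ with $\|\mu\|_1\le\Gamma$, $\mu^\top M=0$ and $\mu^\top q\ge1$, contradicting the choice of $w^0$.

(ii) If the system is feasible, it has a solution within $\Gamma\delta'$ of $w^0$ in the maximum norm [21, Theorem 10.5].

Take a solution of the relaxed problem and fix its integer variables. Eliminate the continuous variables of each scenario from (3), using integer extreme multipliers with entries at most $2^{O(\ell^2)}$. Together with (2), this gives an integral system in the continuous first-stage variables. Its matrix entries are at most $2^{O(\ell^2)}$, and the given solution violates it by at most $2^{O(\ell^2)}\delta$. By (i) and (ii), it has a solution within $2^{O(\ell^3)}\delta$ of the given one.

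Every scenario is feasible at this new first-stage decision. Applying (ii) to each scenario separately changes its variables by at most $2^{O(\ell^3)}\delta$. Since the probabilities sum to one, the objective changes by at most $2^{O(\ell^3)}\delta$. □

### 4.1 Parameters and local norms

Fix $\varepsilon>0$ and the corresponding $\delta\le1/2$. In this section, *polynomial* means bounded by an absolute polynomial in $\ell_\varepsilon$. Put $H_0=m^22^L/\delta$. If the first stage has $n_1'$ integer and $n_1''$ continuous variables, let

$$K_0=\big\lfloor n_1'\log_2(U+1)+n_1''\log_2\lceil4H_0U\rceil\big\rfloor+1. \tag{7}$$

We take $K=K_0$ in the proof. The argument also applies when the algorithm uses larger bundles, since it simply ignores them. Define

$$\lambda=8Km,\qquad\rho=\frac1{4K\lambda},\qquad\zeta=\frac1{100(1+R/\varepsilon)} .$$

Choose a polynomial positive integer $J$ such that

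$$\exp(2)\sum_{j\ge J}\exp(-j)(2j+3)^{Km}\le\zeta. \tag{8}$$

This is possible because $R\le m4^L$. Put

$$\sigma=\frac\rho{2J},\qquad \xi=\sigma^2\zeta,\qquad H=KH_0,\qquad\alpha=\frac{\xi\min\{\varepsilon,1\}}H,$$

$$S=3m4^L,\qquad Q=\left\lceil\frac{8\,(K+Km\log(S/\delta))}{\xi}\right\rceil .$$

Let $\tau$ be given by Proposition 1 for $Km$ integer variables and accuracy $\beta=\alpha/(8(Q+1))$. Then $K$ and $\tau$ are polynomial, and $Q$ is at most $1+R/\varepsilon$ times a polynomial. Also $\beta\le\xi\alpha$. Call $z$ *nearly integral* if $e(z)\le\alpha$.

For each row $i$ of (2) or (3), let $a_i$ be its coefficient vector and let $s_i$ be its slack plus $\delta$. On the relaxations, $\delta\le s_i\le S$. The *rows of $B$* are the rows of (2) and of the scenarios in $B$. For directions $v$ in the $(x,y_B)$-space and in the $(x,y(\omega))$-space, respectively, define

$$\|v\|_{B,z}^2=\sum_{i\text{ row of }B}\Big(\frac{a_i^\top v}{s_i(z)}\Big)^2,\qquad\|v\|_{\omega,z}^2=\sum_{i\text{ row of }\omega}\Big(\frac{a_i^\top v}{s_i(z)}\Big)^2 .$$

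The first is a norm by (A3). They are at most $H\|v\|_\infty$ and $H_0\|v\|_\infty$, respectively.

A *lattice direction* is a direction whose entries on the integer variables are integral. Let $\Lambda_B$ be the group of lattice directions in the $(x,y_B)$-space. Write $v^x$ for the first-stage part of $v$.

### 4.2 Probing a point

Let $z\in Y_B^j$ be nearly integral, with $|B|<K$ and $j\ge\tau+2$. By (B), it has extensions $z^\omega\in Y^{j-1}_{B\cup\{\omega\}}$ for all $\omega\in\Omega$, whose recourse vectors satisfy

$$\sum_\omega p_\omega g(\omega)^\top y(\omega)\le\eta. \tag{9}$$

Here $z^\omega=z$ for $\omega\in B$. By (G) and Proposition 1, each $z^\omega$ is the mean of a random point $z'\in Y_{B\cup\{\omega\}}^{j-1-\tau}$ with $\mathbb E\,e(z')\le\beta$. Fix these distributions, and call the one for $\omega$ the *probe* of $\omega$. By (S), the restriction of each outcome to $B$ lies in $Y_B^{j-2-\tau}$.

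**Definition 1.** An outcome $z'$ of the probe of $\omega$ is *pinning* if there is $v\in\Lambda_B$ with $\|v\|_{B,z}\le\rho$ such that no lattice direction $v'$ in the $(x,y(\omega))$-space has both $v'^x=v^x$ and $\|v'\|_{\omega,z'}\le1/2$. We call $v$ a *witness*.

Thus a pinning outcome obstructs a first-stage displacement that the bundle allowed. Let $\psi_\omega$ be the probability of a pinning outcome, and put

$$\Phi_B(z)=\sum_{i\text{ row of }B}\log\frac S{s_i(z)},\qquad\kappa_\omega=\mathbb E\,\Phi_B(z')-\Phi_B(z)\ge0 .$$

We call $z$ *stable* if $\kappa_\omega+\psi_\omega\le\xi$ for every $\omega$.

The next lemma is the main step. A stable point need not be feasible, and its probes may all move $x$ in different ways. We construct one distribution of first-stage decisions that serves all scenarios at once.

**Lemma 3.** *If $z=(x,\eta,y_B)$ is stable, then the relaxed problem is feasible and $c^\top x+\eta\ge v_\delta-0.3\,\varepsilon$.*

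*Proof.* Write $\|\cdot\|$ for $\|\cdot\|_{B,z}$, and let $\bar x$ be the first-stage part of $\hat z$.

*Step 1: the common distribution.* Let $\mu$ be the translation-invariant measure on $\Lambda_B$ given by counting measure on the integer variables and Lebesgue measure on the others. Let $\bar\nu$ be the probability measure with $\mu$-density proportional to $\exp(-h(u))$, where

$$h(u)=\sqrt{1+\|u\|^2/\sigma^2}.$$

By a packing argument in dimension at most $Km$, the points of $\Lambda_B$ of norm at most $(j+1)\sigma$ are covered by at most $(2j+3)^{Km}$ balls of radius $\sigma$ centered in $\Lambda_B$. Moreover, $h\le2$ on the ball of radius $\sigma$ about the origin, and $h(u)\ge\|u\|/\sigma$ everywhere. So (8) gives $\bar\nu(\|u\|>\rho/2)\le\zeta$.

Let $\nu$ be $\bar\nu$ conditioned on $\|u\|\le\rho/2$. It is symmetric about the origin and does not depend on $\omega$.

*Step 2: a probe hardly changes this distribution.* Fix $\omega$ and consider its probe. Let $w$ and $v$ be the $(x,y_B)$-parts of $z'-z^\omega$ and of $\hat z'-\hat z^\omega$. Then $\mathbb Ew=0$ and $v\in\Lambda_B$. Because $w$ has mean zero,

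$$\kappa_\omega=\mathbb E\sum_{i\text{ row of }B}\phi\big(a_i^\top w/s_i(z)\big).$$

Using (4), we obtain

$$\mathbb E\min\{\|w\|^2,\|w\|\}\le4\xi,\qquad\mathbb E\|v-w\|\le2H\alpha\le2\xi. \tag{10}$$

With respect to $\|\cdot\|$, the gradient of $h$ is bounded by $1/\sigma$ and its Hessian by $1/\sigma^2$. Hence

$$h(u-w)\le h(u)-\nabla h(u)^\top w+2\sigma^{-2}\min\{\|w\|^2,\|w\|\}.$$

Taking expectations and applying (10) gives, for every $u$,

$$\mathbb E\,h(u-v)\le h(u)+8\xi/\sigma^2+2\xi/\sigma\le h(u)+10\zeta .$$

By Jensen's inequality, $\mathbb E\exp(-h(u-v))\ge\exp(-10\zeta)\exp(-h(u))$. Let $u\sim\bar\nu$ be independent of the probe. Since $\mu$ is invariant under translation by $v$, every nonnegative measurable function $F$ satisfies

$$\mathbb E\,F(v+u)\ge(1-10\zeta)\,\mathbb E\,F(u). \tag{11}$$

*Step 3: feasibility.* Call an outcome *good* if it is nearly integral and not pinning. Good outcomes have probability at least $1-2\xi$.

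Take a good outcome and any $u\in\Lambda_B$ with $\|u\|\le\rho$. Definition 1 provides a lattice direction $u'$ with $u'^x=u^x$ and $\|u'\|_{\omega,z'}\le1/2$. Rounding $z'$ changes each $s_i$ by a relative amount of at most $H\alpha\le\xi$. Therefore the two points $\hat z'\pm u'$ satisfy the relaxed constraints of scenario $\omega$, including integrality.

Let $f_\omega$ be the relaxed recourse function of this scenario, and let $y'$ be the $y(\omega)$-part of $z'$. Since $\|g(\omega)\|_1\le R$ and $\alpha\le\xi$, we have

$$\tfrac12f_\omega(\bar x+v^x+u^x)+\tfrac12f_\omega(\bar x+v^x-u^x)\le g(\omega)^\top y'+R\xi. \tag{12}$$

By (10), the probability that $\|w\|>\rho/4$ is at most $64\xi/\rho^2\le0.16$. So some good outcome has $\|w\|\le\rho/4$, and for it $\|v\|\le\rho/4+2\xi\le\rho/2$. If $\|u\|\le\rho/2$, apply (12) to this outcome with $u-v$ in place of $u$. It shows that $f_\omega(\bar x+u^x)$ is finite.

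The point $\bar x+u^x$ also satisfies the relaxed rows of (2), because $\xi+\rho/2<1$. As $\omega$ was arbitrary, $\bar x+u^x$ is feasible for the relaxed problem whenever $u\in\Lambda_B$ and $\|u\|\le\rho/2$.

*Step 4: cost.* On the box $[-\delta,U+\delta]^{n_2}$, the cost $g(\omega)^\top y$ lies in an interval $[\gamma_\omega,\gamma_\omega+2R]$. For $u\in\Lambda_B$, define

$$F(u)=\min\{f_\omega(\bar x+u^x)-\gamma_\omega,\,2R\}\in[0,2R].$$

For good outcomes, (12) and the symmetry of $\nu$ give

$$g(\omega)^\top y'-\gamma_\omega\ge\mathbb E_{u\sim\nu}F(v+u)-R\xi .$$

For the other outcomes, the left side is nonnegative and the expectation is at most $2R$. Averaging over the probe yields

$$g(\omega)^\top y(\omega)-\gamma_\omega\ge\mathbb E_v\mathbb E_{u\sim\nu}F(v+u)-5R\xi .$$

Replacing $\nu$ by $\bar\nu$, or conversely, changes an expectation of $F$ by at most $2R\zeta$. Replace $\nu$ by $\bar\nu$, apply (11), and return to $\nu$. By Step 3, the truncation in $F$ is inactive on the support of $\nu$. Thus

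$$g(\omega)^\top y(\omega)\ge\mathbb E_{u\sim\nu}f_\omega(\bar x+u^x)-29R\zeta .$$

Multiply by $p_\omega$, sum, and use (9). Since $\nu$ has mean zero and $\|c\|_1\alpha\le\xi\varepsilon$,

$$c^\top x+\eta\ \ge\ \mathbb E_{u\sim\nu}\Big[c^\top(\bar x+u^x)+\sum_\omega p_\omega f_\omega(\bar x+u^x)\Big]-29R\zeta-\xi\varepsilon\ \ge\ v_\delta-0.3\,\varepsilon. \qquad\square$$

### 4.3 Reaching a stable point

Put $k_0=(Q+1)(\tau+2)$ and start from any point of $Y_\emptyset^{k+k_0}$. First apply Proposition 1 to replace it by a random point of $Y_\emptyset^{k+k_0-\tau}$ with the same mean. Set $B=\emptyset$, and repeat the following steps.

1. Stop with *failure* if the current point is not nearly integral, if $K$ pinning outcomes have occurred, or if $Q$ moves have been made.
2. Stop with *success* if the current point is stable.
3. Otherwise choose $\omega$ with $\kappa_\omega+\psi_\omega>\xi$, and make a *move* by drawing $z'$ from its probe. If $z'$ is pinning, add $\omega$ to $B$ and continue from $z'$. If not, continue from the restriction of $z'$ to $B$.

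The size of $B$ is at most the number of pinning outcomes, so every probe is made with $|B|<K$. Each move lowers the round index by $\tau+2$. By (S), the final $(x,\eta)$ lies in $Y_\emptyset^k$. The coordinates $(x,\eta)$ form a martingale, and so do the variables of a scenario from the time it enters $B$.

**Lemma 4.** *The process succeeds with probability at least $1/2$.*

*Proof.* We bound each cause of failure by $1/8$.

At most $Q+1$ random points are drawn. By Markov's inequality, each fails to be nearly integral with conditional probability at most $\beta/\alpha=1/(8(Q+1))$. This bounds the first cause.

Next consider the sum of $\Phi_B(z)$ and the number of pinning outcomes. It lies between $0$ and $K+Km\log(S/\delta)$. Adding rows cannot decrease it, so each move increases its conditional expectation by more than $\xi$. The expected number of moves is therefore at most $Q/8$. Thus $Q$ moves occur with probability at most $1/8$.

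It remains to bound the probability of $K$ pinning outcomes. Denote the $j$th such outcome by $z_j$, its scenario by $\omega_j$, and a witness by $v_j$. The scenarios need not be distinct.

After $z_j$ is drawn, each $s_i$ belonging to $\omega_j$ is a nonnegative martingale. By the maximal inequality, it later exceeds $\lambda s_i(z_j)$ with probability at most $1/\lambda$. With probability at least $1-Km/\lambda=7/8$, no such excess occurs. We show that in this event there cannot be $K$ pinning outcomes.

Suppose there are. For $i<j$, scenario $\omega_i$ was in the bundle when $v_j$ was chosen. Let $v_j^{(i)}$ be the restriction of $v_j$ to $(x,y(\omega_i))$. The bound on the growth of the slacks gives

$$\|v_j^{(i)}\|_{\omega_i,z_i}\le\lambda\rho\qquad(i<j). \tag{13}$$

The rows $x\ge0$ give $\|v_j^x\|_\infty\le2U\rho$. Hence all $2^K$ subset sums of $v_1^x,\dots,v_K^x$ lie in $[-U/2,U/2]^{n_1}$. Each integer coordinate of such a sum takes at most $U+1$ values. Divide the range of each continuous coordinate into $\lceil4H_0U\rceil$ intervals of length at most $1/(4H_0)$.

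By (7), two different subsets have sums that agree on the integer coordinates and fall in the same intervals on the others. Their difference gives coefficients $\chi_j\in\{0,\pm1\}$, not all zero, such that

$$q=\sum_j\chi_jv_j^x$$

vanishes on the integer coordinates and satisfies $\|q\|_\infty\le1/(4H_0)$.

Let $i$ be the least index with $\chi_i\ne0$, and change signs so that $\chi_i=1$. Then

$$v'=(q,0)-\sum_{j>i}\chi_jv_j^{(i)}$$

is a lattice direction with $v'^x=v_i^x$. By (13), $\|v'\|_{\omega_i,z_i}\le1/4+K\lambda\rho=1/2$. This contradicts the choice of $v_i$ as a witness. □

**Theorem 1.** *There is an absolute polynomial $P$ with the following property. Suppose that (A1)–(A3) hold, let $\varepsilon>0$, and run Algorithm 1 with $K\ge K_0$, where $K_0$ is given by (7). Then $K_0\le P(\ell_\varepsilon)$, and $K_0=\lfloor n_1\log_2(U+1)\rfloor+1$ if the first stage is pure integer. For every*

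$$k\ \ge\ (1+R/\varepsilon)\,P(\ell_\varepsilon),$$

*we have $v^*-\varepsilon\le LB^k\le v^*$ if the DEF is feasible, and $Y^k_\emptyset=\emptyset$ otherwise.*

*Proof.* If the DEF is infeasible, Lemmas 2 and 3 show that there is no stable point. Lemma 4 then implies $Y_\emptyset^{k_0}=\emptyset$.

Otherwise put $V=v_\delta-0.3\,\varepsilon$ and $G_k=\max\{0,V-LB^k\}$. Run the process from an optimal point of $Y_\emptyset^{k+k_0}$. The final value of $c^\top x+\eta$ has mean $LB^{k+k_0}$. It is at least $V$ on success, by Lemma 3, and at least $LB^k$ in every case. Lemma 4 gives

$$G_{k+k_0}\le G_k/2 .$$

Since $G_0\le4m4^L$, polynomially many such phases give $G_k\le0.2\,\varepsilon$. Lemma 2 then yields $LB^k\ge v^*-\varepsilon$, and Lemma 1 gives the upper bound. Finally, $k_0$ is at most $1+R/\varepsilon$ times a polynomial. □

**Corollary 1.** *Suppose that (A1)–(A3) hold.*

*(a) The bound of Theorem 1 also holds for iterated split closures of the DEF, even if every disjunction is restricted to $x$ and at most $K_0$ scenarios.*

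*(b) Suppose that the first stage is pure integer and $K\ge\lfloor n_1\log_2(U+1)\rfloor+1$. After $\mathrm{poly}(\ell)$ rounds, the projection of $Y_\emptyset^k$ onto $x$ is exactly the convex hull of the first-stage decisions that are feasible for all scenarios.*

*(c) Suppose that both stages are pure integer. The problem of minimizing $c^\top x+\max_\omega g(\omega)^\top y(\omega)$, written with one additional first-stage variable for the maximum, is solved exactly in $\mathrm{poly}(\ell)$ rounds with bundles of size $\mathrm{poly}(\ell)$.*

*Proof.* Part (a) follows from Lemma 1.

For (b), induction on $k$ shows that deleting $\eta$ maps each $Y_B^k$ into the corresponding set for $g=0$. We may thus assume $R=0$ and $\eta=0$. If the hull is empty, Theorem 1 applies directly.

Otherwise the hull is an integral polytope in $[0,U]^{n_1}$. It is described by integral inequalities $c^\top x\ge c_0$, each attained on the hull, whose coefficients have $\mathrm{poly}(\ell)$ bits. The sets $Y_B^k$ do not depend on $c$. Theorem 1 with $\varepsilon=1/2$ therefore gives $c^\top x\ge c_0-1/2$ for all these inequalities after $\mathrm{poly}(\ell)$ rounds. One more round gives $c^\top x\ge c_0$. The reverse inclusion follows from Lemma 1.

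For (c), add an integer first-stage variable $x_0\in[0,2R]$ and the rows $x_0-R\ge g(\omega)^\top y(\omega)$, and apply (b). □

**Remark 1.** With a binary first stage and pure integer recourse, $K=1$ gives $LB^k=v^*$ after $\mathrm{poly}(\ell)$ rounds. Each binary decision defines a face of every scenario relaxation, and these faces become integral simultaneously by [4]. Condition (B) then gives the exact recourse cost at every binary decision. A further $n_1$ rounds convexify the master [2].

**Remark 2.** A round ranges over all bundles and all their cuts. Theorem 1 bounds the depth of the derivation and the dimension of its subproblems. It does not give a polynomial-time algorithm, and we have not optimized the degree of $P$.

## 5 Examples

Both examples are pure integer and have a single first-stage variable. By Lemma 1, their lower bounds apply to Algorithm 1.

**Example 1** (the factor $R/\varepsilon$ is necessary). Let $N\ge4$, $U=N^2$ and $c=0$. The first-stage variable is an integer $x\in[0,2N]$. The scenarios $\omega=1,\dots,N$ are equally likely. Each has integer variables $a,b\in[0,1]$ and $t\in[0,U]$, cost $-t$, and constraints

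$$t\le U(a+b),\qquad t\le U(2-a-b),$$
$$|x-N-\omega|\le2N(1-a+b),\qquad|x-N+\omega|\le2N(1+a-b).$$

The choice $a=b$, $t=0$ is always feasible, so the recourse is relatively complete. A positive $t$ requires $a\ne b$, and hence $x=N\pm\omega$. Therefore $v^*=-U/N$. Also $R=U$ and $\ell=O(\log N)$.

**Proposition 2.** *In Example 1, if $k+1\le N/4$, the gap after $k$ rounds of all split cuts of the DEF is at least $R/(2(k+1))$.*

*Proof.* For $I\subseteq\Omega$, $\chi\in\{0,1\}^I$ and $0\le h\le U$, define the point $z(I,\chi,h)$ by $x=N$ and

$$(a,b,t)(\omega)=\begin{cases}(\chi_\omega,\chi_\omega,0),&\omega\in I,\\(\frac12,\frac12,h),&\omega\notin I.\end{cases}$$

It lies in the LP relaxation, and $z(I,\chi,0)$ lies in the integer hull.

Put $h_0=U$ and $h_j=\lfloor Uh_{j-1}/(U+h_{j-1})\rfloor$. The map $h\mapsto Uh/(U+h)$ is increasing and 1-Lipschitz on $h\ge0$, and it sends $U/j$ to $U/(j+1)$. Hence, for $1\le j\le k$,

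$$h_j\ge\frac U{j+1}-j>0,\qquad\frac{h_j}U+\frac{h_j}{h_{j-1}}\le1 .$$

We prove by induction that every $z=z(I,\chi,h_j)$ lies in the $j$th split closure. The case $j=0$ has been noted. For $j\ge1$, the point lies in the previous closure by convexity, since $h_j\le h_{j-1}$.

Consider a split with normal $\pi$. If $\pi^\top z$ is an integer, then $z$ satisfies the split. Otherwise $\pi^\top z\in\frac12+\mathbb Z$, and for some $\omega\notin I$ the coefficients of $a(\omega)$ and $b(\omega)$ have odd sum. Let $z^0$ and $z^1$ be the points $z(I\cup\{\omega\},\chi',h_{j-1})$, where $\chi'$ extends $\chi$ by $0$ and by $1$. Both lie in the previous closure, and $\pi^\top z^0$ and $\pi^\top z^1$ are integers.

Let $z^*$ be obtained from $z(I,\chi,0)$ by setting $t(\omega)=U$. It lies in the integer hull. To see this, average the solutions in which $(x,a(\omega),b(\omega))$ equals $(N+\omega,1,0)$ or $(N-\omega,0,1)$, while the other scenarios take $a=b$ with the required means and $t=0$. Now

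$$z=\frac{h_j}U\,z^*+\frac{h_j}{h_{j-1}}\cdot\frac{z^0+z^1}2+\Big(1-\frac{h_j}U-\frac{h_j}{h_{j-1}}\Big)z(I,\chi,0).$$

So $z$ is a convex combination of points of the previous closure that satisfy the split. This completes the induction.

For $I=\emptyset$ and $j=k$, the objective value is $-h_k$. The gap is therefore at least $U/(k+1)-k-U/N$. Both $k$ and $U/N$ are at most $U/(4(k+1))$, which proves the claim. □

Taking $N=4(k+1)$ gives $\ell=O(\log(k+2))$. Thus the factor $R/\varepsilon$ in Theorem 1 cannot be replaced by any smaller power of $R/\varepsilon$, whatever the bundle size. By Remark 1, the same instance needs only $\mathrm{poly}(\log N)$ rounds once $x$ is written in binary.

**Example 2** (bundles are necessary). Let $q_1<\dots<q_N$ be the first $N$ primes, and let $U=q_1\cdots q_N-1$. Minimize $-x$ over integers $x\in[0,U]$, where scenario $\omega$ requires $x=q_\omega y(\omega)$ for an integer $y(\omega)\in[0,U]$. Only $x=0$ is feasible. Here $R=0$ and $\ell=O(\log U)$.

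**Proposition 3.** *In Example 2, after $k$ rounds of split cuts of the DEF whose disjunctions involve $x$ and at most $K$ scenarios, the gap is at least $U-k\,q_N^K$.*

*Proof.* Every relaxation $D^k$ is a segment, parametrized by $x\in[0,x_k]$, with $x_0=U$. A split involving the scenarios of $B$ is satisfied whenever $x$ is a multiple of $\prod_{\omega\in B}q_\omega$. This product is at most $q_N^K$, so $x_{k+1}\ge x_k-q_N^K$. □

Chebyshev's estimate gives $q_N\le C\log U$ for an absolute constant $C$ and $N\ge2$. If $K\le\log U/(2\log(C\log U))$, then halving the gap takes at least $\sqrt U/2$ rounds. With $K=\lfloor\log_2(U+1)\rfloor+1$, Corollary 1 closes it in $\mathrm{poly}(\log U)$ rounds.

## 6 Conclusions

For bounded two-stage mixed-integer programs with integer data, the number of rounds of Gomory and Benders cuts needed for a given accuracy can be bounded without reference to the number of scenarios. The bound is polynomial in the size of one scenario and, up to logarithmic factors, linear in $R/\varepsilon$. This dependence on $R/\varepsilon$ is optimal. The vertex property of binary decisions used in [11] is replaced by a counting argument, which limits how many scenarios can successively obstruct first-stage displacements.

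Three questions remain open: whether the factor $n_1$ in the bundle size is necessary, how the bounds extend to several stages, and whether the pinning test can be turned into a practical rule for choosing bundles.
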